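# THE LIMIT OF AN INERTIAL HALPERN METHOD WITH BREGMAN PROXIMAL RESIDUALS FOR SPLIT MINIMIZATION IN $L_p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial Halpern method of Godwin, Alakoya, Mewomo and Yao for split minimization with multiple output sets applies the duality mapping to the residual of a Bregman proximal operator. In $L_p$ with $p>2$, such a step can move away from a solution, and we ask what the method computes. We work with constant step sizes below an explicit bound, slowly varying anchoring weights, and no fixed point constraints. Suppose that there is one objective, the anchor is the origin, and the operator is multiplication by a function $d$ with $d,1/d\in L_\infty$. We prove strong convergence for every proper, convex, lower semicontinuous objective that has a minimizer. The limit is the solution that minimizes $\int|d|^{p-q}|x|^p$, where $1/p+1/q=1$, and in general it is not the solution of least norm. For invertible operators on $\ell_p^m$, $m\ge3$, we show that the method converges to the Bregman projection of the anchor for all objectives if and only if there is only one objective, the anchor is zero, and the operator is a multiple of a signed permutation. For an explicit invertible $2\times2$ matrix, the iterates can tend to infinity.

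**Keywords.** Bregman proximal operator; Halpern iteration; Lyapunov function; Split minimization problem; Tikhonov regularization.

## 1. INTRODUCTION

Let $T:E\to F$ be a bounded linear operator, and let $C\subset E$ and $Q\subset F$ be closed and convex. The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Tx\in Q$. Byrne [2] solved it in Euclidean spaces by the CQ algorithm. Schöpfer, Schuster and Louis [3] extended that algorithm to $p$-uniformly convex and uniformly smooth spaces:
$$x_{n+1}=\Pi_CJ^{-1}\big[Jx_n-\tau_nT^*J(Tx_n-P_QTx_n)\big].$$
Here $J$ is the duality mapping, $\Pi_C$ is the Bregman projection, and $P_Q$ is the metric projection. In Hilbert spaces, Moudafi and Thakur [4] replaced the projections by proximal operators, and Reich and Tuyen [5] allowed several outputs.

In 2022, Godwin, Alakoya, Mewomo and Yao [6] considered the Banach space problem
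$$\text{find }x\in\Gamma:=\bigcap_{i=1}^NT_i^{-1}(\arg\min f_i),\tag{1.1}$$
together with fixed point constraints. Their method combines inertia, a Halpern step [7] towards an anchor $v$, and the directions
$$T_i^*J\big(T_ix-\mathrm{Prox}_{f_i}T_ix\big),\tag{1.2}$$
where $\mathrm{Prox}_{f_i}$ is the *Bregman* proximal operator. Theorem 4.1 of [6] asserts strong convergence to $\Pi_\Gamma v$. Its proof uses the inequality
$$\langle J(y-\mathrm{Prox}_fy),\,\mathrm{Prox}_fy-z\rangle\ge0,\qquad z\in\arg\min f,\tag{1.3}$$
quoted from [8]. This inequality holds for the metric proximal operator. It fails for the Bregman one in $\ell_p^2$ for every $p>2$, and the iterates need not be Fejér monotone (Example 6.2).

The method is nevertheless well defined, so it is natural to ask: *does it converge anyway, and if so, to which point?* Our answers, for $p>2$ and without fixed point constraints, are as follows.

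1. Let $N=1$ and $v=0$, and let $T$ be multiplication by $d$ on $L_p$, with $d,1/d\in L_\infty$. Under conditions (S) and (L) of Section 3, the method converges strongly whenever $\Gamma\ne\emptyset$. No coercivity, compactness or error bound is needed. The limit minimizes $\int|d|^{p-q}|x|^p$ over $\Gamma$ (Theorem 4.1). Rescaling the equations can therefore change the computed solution, which does not happen for $p=2$.
2. Under the same parameter conditions, for invertible operators on $\ell_p^m$ with $m\ge3$, we determine exactly when the limit is $\Pi_\Gamma v$ for all objectives (Theorem 4.2). This requires $N=1$, $v=0$, and $T_1$ a multiple of an isometry.
3. For general invertible operators, even boundedness can fail (Example 6.2).

In particular, [6, Theorem 4.1] does not hold as stated for $p>2$. These objections do not concern Hilbert spaces with $p=2$, where the experiments of [6] are carried out, nor the variant that uses metric proximal operators.

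The proof of Theorem 4.1 draws on three earlier ideas. The residual $y-\mathrm{Prox}_fy$ is the gradient of the Bregman–Moreau envelope in the dual variable $Jy$; see [9, 10] for these envelopes. A nonlinearly preconditioned gradient step with linear shrinkage has a regularized objective as a Lyapunov function; Chen, Liu, Liang and Liu [11] used this to analyze the Lion optimizer. The slow variation of the anchoring weights goes back to Lions [12]. In our setting the envelope need not be convex, its gradient need not be Lipschitz, and the step does not vanish. Lemmas 4.1 and 4.2 overcome these difficulties. We know of no earlier result that identifies the limit of an iteration based on (1.2) when (1.3) fails.

## 2. PRELIMINARIES

Throughout, $2<p<\infty$ and $q=p/(p-1)$. Let $E$ be a real $p$-uniformly convex and uniformly smooth Banach space. Its duality mapping $J$ is the gradient of $\frac1p\|\cdot\|^p$. It is a homeomorphism onto $E^*$, and $J^{-1}$ is the gradient of $\frac1q\|\cdot\|^q$. The Bregman distance
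$$\Delta_p(y,u)=\tfrac1q\|y\|^p-\langle Jy,u\rangle+\tfrac1p\|u\|^p$$
satisfies, for some $c>0$ (see [3]),
$$c\|y-u\|^p\le\Delta_p(y,u)\le\langle Jy-Ju,y-u\rangle.\tag{2.1}$$

For a proper, convex, lower semicontinuous function $f$, put
$$\mathrm{Prox}_fy=\arg\min_u\{f(u)+\Delta_p(y,u)\}.$$
Then $u=\mathrm{Prox}_fy$ if and only if $Jy-Ju\in\partial f(u)$. A constant proximal parameter can be absorbed into $f$. If $f$ is the indicator function of $Q$, then $\mathrm{Prox}_f=\Pi_Q$. The displayed definition in [6] lists the arguments of $\Delta_p$ in the opposite order. We use the standard order, in agreement with the identification $\mathrm{Prox}_f=\Pi_Q$ made in [6, Example 6.2].

We write $L_p=L_p(\mu)$, where $\mu$ is $\sigma$-finite, and $\ell_p^m=(\mathbb R^m,\|\cdot\|_p)$. In these spaces $J$ acts pointwise by $j(a)=|a|^{p-2}a$, whose inverse is $j^*(a)=|a|^{q-2}a$. Recall that
$$2^{2-p}|a-b|^{p-1}\le|j(a)-j(b)|\le(p-1)\max(|a|,|b|)^{p-2}|a-b|.\tag{2.2}$$
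Define
$$B(a,h)=\tfrac1q|a+h|^q-\tfrac1q|a|^q-j^*(a)h,\qquad c_q=\sup_{t\ne0}\frac{|1+t|^q-1-qt}{|t|^q}.$$

**Lemma 2.1.** *We have $1\le c_q<\infty$. For all real $a,h,e$:*

(i) $0\le B(a,h)\le\frac{c_q}{q}|h|^q$;

(ii) $B(a,h)\le|a|^{q-2}h^2$ *if* $a\ne0$;

(iii) $B(a,h+e)\le B(a,h)+2|h|^{q-1}|e|+2|e|^q$.

*Proof.* Write $B(a,h)=\int_0^h(j^*(a+s)-j^*(a))\,ds$. By (2.2), $|j^*(a+s)-j^*(a)|\le2|s|^{q-1}$. This gives (iii) and $c_q<\infty$. Letting $t\to\infty$ gives $c_q\ge1$, and (i) follows by homogeneity. Since $0<q-1<1$, we have $|j^*(t)-1|\le2|t-1|$ for every real $t$. Hence $|j^*(a+s)-j^*(a)|\le2|a|^{q-2}|s|$, which gives (ii). ∎

Suppose that $f$ is defined on $L_p$ and $\min f=0$. Its envelope in the dual variable is
$$V(\eta)=\min_u\Big\{f(u)+\tfrac1q\|\eta\|^q-\langle\eta,u\rangle+\tfrac1p\|u\|^p\Big\},\qquad\eta\in L_q.$$
For $\eta=Jy$ and $u=\mathrm{Prox}_fy$, we have $V(\eta)=f(u)+\Delta_p(y,u)\ge0$. Using the same $u$ as a competitor at $\eta+h$ gives
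$$V(\eta+h)\le V(\eta)+\int(y-u)h\,d\mu+\int B(\eta,h)\,d\mu.\tag{2.3}$$

## 3. THE ALGORITHM

**Assumption 3.1.**

1. The spaces $E,E_1,\dots,E_N$ are $p$-uniformly convex and uniformly smooth, and each $T_i:E\to E_i$ is bounded and linear.
2. Each $f_i:E_i\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $\Gamma\ne\emptyset$.
3. The step sizes $\tau_i$ are positive, and $\alpha_n\in(0,1)$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Algorithm 3.1.** Choose $v,x_0,x_1\in E$. For $n\ge1$, compute
$$\begin{cases}Jw_n=Jx_n+\theta_n(Jx_{n-1}-Jx_n),\\[1mm]
Jx_{n+1}=\alpha_nJv+(1-\alpha_n)\Big[Jw_n-\displaystyle\sum_{i=1}^N\tau_iT_i^*J\big(T_iw_n-\mathrm{Prox}_{f_i}T_iw_n\big)\Big],\end{cases}$$
where $\theta_n\ge0$ is chosen so that $\theta_n\|Jx_n-Jx_{n-1}\|=o(\alpha_n)$.

We shall use two further conditions:

**(S)** $\ \tau_i\|T_i\|^p<(q/c_q)^{p-1}$ for every $i$;

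**(L)** $\ 1/\alpha_{n+1}-1/\alpha_n\to0$.

Condition (L) holds, for instance, for $\alpha_n=(n+1)^{-s}$ with $0<s<1$.

**Remark 3.1.** This is the algorithm of [6] with the fixed point mappings equal to the identity, constant proximal parameters, and $\beta_{i,n}\tau_{i,n}=\tau_i$. The term with index $0$ in [6] is a term with $T_i=I$, and it disappears when its objective is zero. The inertial rule of [6] ensures our condition on $\theta_n$, and its step rule admits all sufficiently small constant steps. In $L_p$, the bound on $\tau_i$ in (S) is the infimum, over all residuals, of the upper bound in [6, (3.3)], taken with the best smoothness constant and without the safety margin.

## 4. CONVERGENCE ANALYSIS

Until the end of Corollary 4.1, we take $N=1$, $E=E_1=L_p$, $v=0$ and $Tx=dx$, where $d,1/d\in L_\infty$. We drop the index $i$ and normalize $\min f=0$. Put
$$\Psi(y)=\frac1q\int|d|^{-q}|y|^p\,d\mu.$$
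This is the $p$-th power of an equivalent uniformly convex norm, so it has a unique minimizer $\bar y$ on $\arg\min f$. The letters $c$ and $C$ denote positive constants that may depend on the data, but not on $n$, $y$ or $\varepsilon$.

We begin with a scalar descent inequality.

**Lemma 4.1.** *Let $0<t_1<(q/c_q)^{p-1}$. There are $c,\gamma_0>0$ with the following property. If $0<t\le t_1$, $0<\gamma\le\gamma_0$, $y,r\in\mathbb R$, and*
$$g=r+\gamma y,\qquad h=-t\big(j(r)+j(\gamma y)\big),$$
*then*
$$gh+(1+\gamma)B(j(y),h)\le-ct|g|^p.$$

*Proof.* Since $j$ is odd and increasing, $gh=-|g||h|$. By (2.2), $|g||h|\ge2^{2-p}t|g|^p$. It therefore suffices to show that $(1+\gamma)B(j(y),h)\le\vartheta|g||h|$ for a fixed $\vartheta<1$.

As $c_qt_1^{q-1}<q$, we can fix $M>1$ with
$$\vartheta_1:=\frac{c_qt_1^{q-1}}{q}\cdot\frac{(1+M^{1-p})^{q-1}}{1-M^{-1}}<1.$$

Suppose first that $|r|\ge M\gamma|y|$. Then
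$$|h|^{q-1}\le t_1^{q-1}(1+M^{1-p})^{q-1}|r|,\qquad|g|\ge(1-M^{-1})|r|.$$
Lemma 2.1(i) gives $B(j(y),h)\le\vartheta_1|g||h|$.

Suppose next that $|r|<M\gamma|y|$. Then $y\neq0$, and (2.2) gives $|h|\le t_1(p-1)(M\gamma|y|)^{p-2}|g|$. Since $|j(y)|^{q-2}=|y|^{2-p}$, Lemma 2.1(ii) gives
$$B(j(y),h)\le t_1(p-1)(M\gamma)^{p-2}|g||h|.$$

Because $p>2$, both cases give the required bound when $\gamma_0$ is small. ∎

For $\varepsilon>0$ and $y\in L_p$, define
$$\gamma=\varepsilon|d|^{-q},\qquad r=y-\mathrm{Prox}_fy,\qquad g=r+\gamma y,\qquad\delta=\frac{\|g\|}{\varepsilon},\qquad\mathcal E=\frac{V(Jy)}{\varepsilon}+\Psi(y).\tag{4.1}$$
The next lemma bounds the energy $\mathcal E$ in terms of its gradient. It replaces convexity of $V$, and it needs no a priori bound on $y$.

**Lemma 4.2.** *There are $\varepsilon_0,C>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $y\in L_p$:*

(i) $\|y\|\le C(1+\delta)$ *and* $\|r\|\le C\varepsilon(1+\delta)$;

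(ii) $\mathcal E\le\Psi(\bar y)+C(\delta+\varepsilon)(1+\delta)^{p-1}$;

(iii) $V(Jy)/\varepsilon\le C(1+\delta)^p$. *If $f$ is an indicator function, then* $V(Jy)/\varepsilon\le C\varepsilon(1+\delta)^p$.

*Proof.* Let $\varepsilon\le1$ and $u=\mathrm{Prox}_fy$. Since $Jy-Ju\in\partial f(u)$ and $f(\bar y)=0$, we have $f(u)\le\langle Jy-Ju,u-\bar y\rangle$. Adding the upper bound in (2.1) gives
$$V(Jy)\le\langle Jy-Ju,y-\bar y\rangle.\tag{4.2}$$

Now $u=(1+\gamma)y-g$ and $\nabla\Psi(y)=(p-1)|d|^{-q}Jy$. Also $(1+\gamma)^{p-1}=1+(p-1)\gamma+O(\varepsilon^2)$ uniformly. By (2.2) and Hölder's inequality,
$$Jy-Ju=-\varepsilon\nabla\Psi(y)+\zeta,\qquad\|\zeta\|\le C\varepsilon^2\|y\|^{p-1}+C(\|y\|+\|g\|)^{p-2}\|g\|.$$
Insert this into (4.2), divide by $\varepsilon$, and use $\Psi(y)+\langle\nabla\Psi(y),\bar y-y\rangle\le\Psi(\bar y)$. Since $\|g\|=\varepsilon\delta\le\delta$, we obtain
$$c\|y\|^p\le\mathcal E\le\Psi(\bar y)+C\big(\varepsilon\|y\|^{p-1}+\delta(\|y\|+\delta)^{p-2}\big)(\|y\|+1).\tag{4.3}$$

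If $\|y\|\ge L(1+\delta)$ with $L\ge1$, the right side is at most $C(\varepsilon+L^{-1})\|y\|^p$. This is impossible when $L$ is large and $\varepsilon$ is small. Hence $\|y\|\le C(1+\delta)$, and $r=g-\gamma y$ gives the rest of (i).

Substituting (i) into (4.3) gives (ii), which implies the first bound in (iii). If $f$ is an indicator function, then (2.1) and (2.2) give
$$V(Jy)=\Delta_p(y,u)\le C(\|y\|+\|r\|)^{p-2}\|r\|^2.$$
The second bound in (iii) now follows from (i). ∎

We can now identify the limit.

**Theorem 4.1.** *Let Assumption 3.1 hold with $N=1$, $E=E_1=L_p$ and $Tx=dx$, where $d,1/d\in L_\infty$. Let $v=0$, and assume (S) and (L). Then, for all $x_0,x_1$, the sequence generated by Algorithm 3.1 converges strongly to*
$$\bar x=\arg\min_{x\in\Gamma}\int|d|^{p-q}|x|^p\,d\mu.$$
*If $f$ is an indicator function, (L) may be weakened to $\sup_n|1/\alpha_{n+1}-1/\alpha_n|<\infty$, which allows $\alpha_n=1/(n+1)$.*

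*Proof.* Put $y_n=Tw_n$ and $\eta_n=Jy_n=j(d)Jw_n$, and let
$$\varepsilon_n=\Big(\frac{\alpha_n}{(1-\alpha_n)\tau}\Big)^{q-1},\qquad t_n=(1-\alpha_n)\tau|d|^p.$$
Define $\gamma_n,r_n,g_n,\delta_n,\mathcal E_n$ by (4.1) at $(\varepsilon_n,y_n)$. Since $q(p-1)=p$, we have $t_n\gamma_n^{p-1}=\alpha_n$. Multiplying the iteration by $j(d)$ therefore gives
$$\eta_{n+1}=\eta_n+h_n+e_n,\qquad h_n=-t_n\big(Jr_n+J(\gamma_ny_n)\big),\tag{4.4}$$
where $e_n=j(d)(Jw_{n+1}-Jx_{n+1})$. Either hypothesis on $\alpha_n$ implies $\alpha_{n+1}/\alpha_n\to1$, so $\|e_n\|=o(\alpha_n)$. All estimates below are for large $n$.

*Step 1: descent.* Put $F_{n+1}=V(\eta_{n+1})/\varepsilon_n+\Psi(y_{n+1})$. Note that $\Psi(y_n)=\frac1q\int|d|^{-q}|\eta_n|^q\,d\mu$. By (2.3) and the definition of $B$,
$$\varepsilon_nF_{n+1}\le\varepsilon_n\mathcal E_n+\int\big[g_n(h_n+e_n)+(1+\gamma_n)B(\eta_n,h_n+e_n)\big]\,d\mu.$$
Apply Lemma 2.1(iii), and then Lemma 4.1 pointwise with $t_1=\tau\|d\|_\infty^p$. The functions $t_n$ are bounded away from zero, so
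$$\varepsilon_nF_{n+1}\le\varepsilon_n\mathcal E_n-c\|g_n\|^p+C\|e_n\|\big(\|g_n\|+\|h_n\|^{q-1}+\|e_n\|^{q-1}\big).$$
By Lemma 4.2(i), the last bracket is at most $C\varepsilon_n(1+\delta_n)$. Since $\varepsilon_n^{p-1}\ge\alpha_n/\tau$, it follows that
$$F_{n+1}\le\mathcal E_n-c\alpha_n\delta_n^p+o(\alpha_n)(1+\delta_n).\tag{4.5}$$

*Step 2: changing the parameter.* We have
$$|\mathcal E_n-F_n|=\frac{V(\eta_n)}{\varepsilon_n}\Big|1-\frac{\varepsilon_n}{\varepsilon_{n-1}}\Big|,\qquad\Big(\frac{\varepsilon_n}{\varepsilon_{n-1}}\Big)^{p-1}=\frac{1/\alpha_{n-1}-1}{1/\alpha_n-1}.$$
Thus $|1-\varepsilon_n/\varepsilon_{n-1}|$ is $o(\alpha_n)$ under (L), and $O(\alpha_n)$ under the weaker hypothesis. In both cases of the theorem, Lemma 4.2(iii) gives
$$|\mathcal E_n-F_n|\le o(\alpha_n)(1+\delta_n)^p.$$
Combining this with (4.5) and Lemma 4.2(ii), we obtain numbers $\kappa_n\ge0$ with $\kappa_n\to0$ such that
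$$F_{n+1}\le F_n-\alpha_n(c\delta_n^p-\kappa_n),\qquad F_n\le\Psi(\bar y)+C(\delta_n+\kappa_n)(1+\delta_n)^p.\tag{4.6}$$

*Step 3: the limit of the energy.* Fix $\sigma>0$. By the second inequality in (4.6), there is $\delta_*>0$ such that, for large $n$,
$$F_n\ge\Psi(\bar y)+\sigma\quad\Longrightarrow\quad\delta_n\ge\delta_*.$$
For such $n$, the first inequality gives $F_{n+1}\le F_n-\frac12c\delta_*^p\alpha_n$. It also gives $F_{n+1}\le F_n+\sigma$ for every large $n$.

Since $F_n\ge0$ and $\sum\alpha_n=\infty$, there is a large index at which $F_n<\Psi(\bar y)+\sigma$. From that index on, $F_n<\Psi(\bar y)+2\sigma$. Hence $\limsup F_n\le\Psi(\bar y)$.

*Step 4: strong convergence.* By Step 3, $\limsup\Psi(y_n)\le\Psi(\bar y)$ and $V(\eta_n)\to0$. Thus $\{y_n\}$ is bounded and $f(\mathrm{Prox}_fy_n)\to0$, while $r_n\to0$ by (2.1).

By weak lower semicontinuity, every weak cluster point $y$ of $\{y_n\}$ satisfies $f(y)=0$ and $\Psi(y)\le\Psi(\bar y)$. Hence $y=\bar y$. So $y_n\rightharpoonup\bar y$ and $\Psi(y_n)\to\Psi(\bar y)$, and uniform convexity gives $y_n\to\bar y$.

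Finally, $\Psi(Tx)=\frac1q\int|d|^{p-q}|x|^p\,d\mu$, so $T^{-1}\bar y=\bar x$. Therefore $w_n\to\bar x$. Since $Jx_n-Jw_n\to0$, also $x_n\to\bar x$. ∎

**Corollary 4.1.** *In Theorem 4.1, the limit equals $\Pi_\Gamma0$ for every $f$ if and only if $|d|$ is constant almost everywhere.*

*Proof.* The point $\Pi_\Gamma0$ is the element of least norm in $\Gamma$, which proves sufficiency. If $|d|$ is not constant, choose a set $A$ of finite measure on which it is not essentially constant. Let $f$ be the indicator function of $T\{x:\int_Ax\,d\mu=1\}$. Then $\Pi_\Gamma0$ is constant on $A$. By Hölder's inequality, $\bar x$ is a positive multiple of $|d|^{-(p-q)/(p-1)}$ on $A$. ∎

We now turn to general anchors and several outputs. Products and powers of vectors are taken coordinatewise.

**Lemma 4.3.** *Let Assumption 3.1 hold with $E=E_i=\ell_p^m$. Fix $\bar x\in E$ and $I\subset\{1,\dots,N\}$. For $i\notin I$, let $f_i=0$. For $i\in I$, let $f_i$ be the indicator function of*
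$$Q_i=\{y:\langle\nu_i,y-T_i\bar x\rangle\le0\}.$$
*Suppose that, for $i\in I$, the vectors $T_i\bar x$ have no zero coordinate and the vectors*
$$k_i=T_i^*J\big(|T_i\bar x|^{2-p}\nu_i\big)$$
*are linearly independent. If $x_n\to\bar x$, then $Jv-J\bar x\in\mathrm{span}\{k_i:i\in I\}$.*

*Proof.* We have $w_n\to\bar x$. Fix $i\in I$, and put $y=T_iw_n$ and $u=\Pi_{Q_i}y$. Both points tend to $T_i\bar x$, and $Jy-Ju=s\nu_i$ for some $s\ge0$ depending on $n$. The mean value theorem in each coordinate gives
$$y-u=\frac{s}{p-1}\big(|T_i\bar x|^{2-p}\nu_i+o(1)\big).$$
Consequently there are $\sigma_{i,n}\ge0$ with
$$Jx_{n+1}-Jx_n=\alpha_n\big(Jv-J\bar x+o(1)\big)-\sum_{i\in I}\sigma_{i,n}\big(k_i+o(1)\big).$$

If the conclusion fails, there is $z$ with $\langle Jv-J\bar x,z\rangle=1$ and $\langle k_i,z\rangle=-1$ for all $i\in I$. Then $\langle Jx_{n+1}-Jx_n,z\rangle\ge\alpha_n/2$ for large $n$. Since $\sum\alpha_n=\infty$, this contradicts the convergence of $\{Jx_n\}$. ∎

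**Theorem 4.2.** *Let $m\ge3$, let $T_1,\dots,T_N$ be invertible operators on $\ell_p^m$, and let $v\in\ell_p^m$. Fix parameters satisfying Assumption 3.1(3), (S) and (L). The following are equivalent.*

(a) *For all proper, convex, lower semicontinuous $f_1,\dots,f_N$ with $\Gamma\ne\emptyset$, every sequence generated by Algorithm 3.1 converges to $\Pi_\Gamma v$.*

(b) *Whenever each $f_i$ is zero or the indicator function of a closed half-space, and $\Gamma\ne\emptyset$, at least one such sequence converges to $\Pi_\Gamma v$.*

(c) *$N=1$, $v=0$, and $T_1$ is a positive multiple of a signed permutation matrix.*

*Proof.* Clearly (a) implies (b).

Assume (c), and write $T_1=\rho U$ with $\rho>0$ and $U$ a signed permutation. Then $U$ commutes with $J$, and $\mathrm{Prox}_f(Uy)=U\,\mathrm{Prox}_{f\circ U}\,y$. So the algorithm for $(\rho U,f)$ is the algorithm for $(\rho I,f\circ U)$, and Theorem 4.1 gives (a).

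It remains to deduce (c) from (b).

*Step 1: the anchor and the operators.* Fix $i$, write $T=T_i$, and set the other objectives equal to zero. The map
$$\nu(y)=(T^*)^{-1}\big(Jv-JT^{-1}y\big)$$
is a homeomorphism of $\mathbb R^m$. Hence the points $y$ for which neither $y$ nor $\nu=\nu(y)$ has a zero coordinate are dense.

For such a point, put $\bar x=T^{-1}y$ and $Q_i=\{y':\langle\nu,y'-y\rangle\le0\}$. Then $\Gamma$ is a half-space with outer normal $T^*\nu=Jv-J\bar x$ at $\bar x$, so $\Pi_\Gamma v=\bar x$. By (b) and Lemma 4.3, $\nu$ is a multiple of $J(|y|^{2-p}\nu)$. Thus $\big(|\nu_l|/|y_l|^{p-1}\big)^{p-2}$ does not depend on $l$. By continuity,
$$|\nu_l(y)|\,|y_k|^{p-1}=|\nu_k(y)|\,|y_l|^{p-1}\qquad\text{for all }y,k,l.\tag{4.7}$$

It follows that $\nu_l(y)=0$ whenever $y_l=0$ and $y\ne0$. Letting $y\to0$ gives $\nu(0)=0$, that is, $v=0$.

Now $-\nu=\nabla\varphi$, where $\varphi(y)=\frac1p\|T^{-1}y\|^p$. The function $\varphi$ is convex, and $\partial_l\varphi$ vanishes on $\{y_l=0\}$. Hence $y_l\,\partial_l\varphi(y)\ge0$ everywhere. Together with (4.7), this shows that $\nabla\varphi(y)$ is a multiple of $Jy$ for every $y\ne0$.

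Therefore $\varphi$ is constant on the unit sphere, which is a connected $C^1$ hypersurface. So $T$ is a positive multiple of an isometry. Since $p\ne2$, the linear isometries of $\ell_p^m$ are the signed permutations [13].

*Step 2: the number of objectives.* Suppose that $N\ge2$, and write $T_i=\rho_iU_i$ as in Step 1. Put
$$\bar x=(1,\dots,1),\qquad a_1=(1,0,\tfrac12,\dots,\tfrac12),\qquad a_2=(0,1,\tfrac12,\dots,\tfrac12).$$
In Lemma 4.3, take $I=\{1,2\}$ and $\nu_i=-U_ia_i$. Then
$$\Gamma=\{x:\langle a_i,x-\bar x\rangle\ge0,\ i=1,2\}.$$
Since $J\bar x=a_1+a_2$, we have $\Pi_\Gamma0=\bar x$. The vectors $k_i$ are nonzero multiples of
$$Ja_1=(1,0,2^{1-p},\dots,2^{1-p}),\qquad Ja_2=(0,1,2^{1-p},\dots,2^{1-p}).$$
By (b) and Lemma 4.3, $(1,\dots,1)$ lies in their span. The first two coordinates force both coefficients to be $1$. The third coordinate then gives $2^{2-p}=1$, a contradiction. ∎

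**Remark 4.1.** The proof that (b) implies (c) uses neither (S) nor (L). Thus, if (c) fails, there are half-spaces for which no starting point and no admissible inertia produce the limit $\Pi_\Gamma v$. This holds for all positive constant steps and all weights with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

## 5. APPLICATIONS

### 5.1. Convex minimization

Take $d=1$, $v=0$ and $\theta_n=0$ in Theorem 4.1. Let $f$ be a proper, convex, lower semicontinuous function on $L_p$ that has a minimizer. Under (S) and (L), the iteration
$$Jx_{n+1}=(1-\alpha_n)\big[Jx_n-\tau J(x_n-\mathrm{Prox}_fx_n)\big]$$
converges strongly to the minimizer of least norm. The conclusion of [6] is therefore correct in this case, although inequality (1.3) may fail.

### 5.2. Aggregated measurements

Theorem 4.1 extends to some operators with a kernel, provided the starting points are suitably chosen.

**Proposition 5.1.** *Let Assumption 3.1 hold with $N=1$, $E_1=L_p$ and $Tx=d\cdot Sx$. Here $d,1/d\in L_\infty$, and $S:E\to L_p$ has an isometric adjoint. Let $v=0$ and $Jx_0,Jx_1\in S^*(L_q)$; for example, $x_0=x_1=0$. Assume (L) and $\tau\|d\|_\infty^p<(q/c_q)^{p-1}$. Then $\{x_n\}$ converges strongly to the least-norm solution of $Tx=\bar y$, where $\bar y$ minimizes $\int|d|^{-q}|y|^p\,d\mu$ over $\arg\min f$.*

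*Proof.* Differentiating $\|S^*\zeta\|^q=\|\zeta\|^q$ gives $SJ^{-1}S^*=J^{-1}$. By induction, $Jx_n=S^*Jx_n'$, where $\{x_n'\}$ is generated by Algorithm 3.1 for multiplication by $d$, with the same parameters. The condition on $\theta_n$ carries over because $S^*$ is isometric.

By Theorem 4.1, $x_n'\to\bar y/d$. Hence $x_n\to\bar x:=J^{-1}S^*J(\bar y/d)$. We have $S\bar x=\bar y/d$ and $\|\bar x\|=\|\bar y/d\|$. Since $\|S\|=1$, no solution of $Tx=\bar y$ has smaller norm. ∎

This covers every matrix between spaces $\ell_p^k$ and $\ell_p^m$ whose rows $t_l$ are nonzero and have disjoint supports, such as block sums or block averages. In that case $d_l=\|t_l\|_q$. The least-norm element of $\Gamma$ corresponds to the weight $|d|^{-p}$, whereas the algorithm selects the weight $|d|^{-q}$.

## 6. EXAMPLES

Both examples can be computed exactly.

**Example 6.1 (A biased limit).** In $\ell_3^2$, let $T=\mathrm{diag}(1,16)$, and let $f$ be the indicator function of $\{y:16y_1+y_2=16\}$. Then $\Gamma$ is the line on which the two coordinates sum to $1$, and
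$$\Pi_\Gamma0=\big(\tfrac12,\tfrac12\big).$$
Take $v=0$, $\alpha_n=1/(n+1)$, and any $\tau$ satisfying (S). Here $p-q=3/2$. By Theorem 4.1, the limit minimizes $|a|^3+64|b|^3$ subject to $a+b=1$. Thus, from every starting point,
$$x_n\to\big(\tfrac89,\tfrac19\big).$$
If the same line $\Gamma$ is described with $T=I$, the limit is $(\frac12,\frac12)$.

**Example 6.2 (Divergence).** Let $p>2$. In $\ell_p^2$, put $y=(1,2)$ and $r=(-1,\frac12)$. Then
$$\langle Jy,r\rangle=2^{p-2}-1>0,\qquad\langle Jr,y\rangle=2^{2-p}-1<0.$$
The function $s\mapsto\|y-sr\|^p-\langle Jy,y-sr\rangle$ vanishes at $0$, has negative derivative there, and tends to infinity. So it has a zero $s>0$. Put $u=y-sr$ and $Q=\mathbb Ru$, and let $f$ be the indicator function of $Q$. Since $\langle Jy-Ju,u\rangle=0$, we have $\Pi_Q(ay)=au$ for every $a>0$.

For the solution $z=0$, the left side of (1.3) equals
$$s^{p-1}\langle Jr,y\rangle-s^p\|r\|^p<0.$$
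Moreover, convexity gives $\|Jy-\tau J(y-u)\|>\|Jy\|$ for every $\tau>0$. So even for $T=I$, the step increases the Bregman distance to this solution.

Now take the invertible matrix
$$T=\begin{pmatrix}1&2^{1-p}\\2&1\end{pmatrix}.$$
With $e=(1,0)$, we have $Te=y$ and $T^*J(y-u)=-\kappa e$, where $\kappa=s^{p-1}(1-2^{2-p})>0$. Let $v=0$, $\theta_n=0$ and $x_1=e$. The iterates remain positive multiples of $e$, and
$$Jx_{n+1}=(1-\alpha_n)(1+\tau\kappa)Jx_n.$$
Since $\alpha_n\to0$ and $e\notin\Gamma$, both $\|x_n\|$ and $\mathrm{dist}(x_n,\Gamma)$ tend to infinity geometrically. This happens for every $\tau>0$.

## 7. CONCLUSION

For $p>2$, the method of [6] loses Fejér monotonicity. It still converges strongly for one objective, a zero anchor and a boundedly invertible multiplication operator, under (S) and (L). The reason is that the residual step and the Halpern step together decrease a regularized Bregman envelope. The regularizer in that envelope determines the limit, which minimizes a weighted norm depending on the operator. For invertible operators on $\ell_p^m$, $m\ge3$, Theorem 4.2 shows exactly when the method returns the Bregman projection of the anchor for all objectives.

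Our convergence theorem does not cover self-adaptive step sizes, nonzero anchors or fixed point constraints. We also leave open the description of all matrices for which the method converges to some solution for every objective.
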